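# Flows, cuts and the worst-case bias from unmeasured confounding

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how closely the effect of a single treatment can be determined, by any method, from a causal directed acyclic graph on which each edge leaving an unmeasured variable carries a risk ratio bound. Variables take finitely many values, conditional probabilities are positive, and the unmeasured variables are independent. Suppose that each unmeasured variable confounds its own pair of measured variables, and that their effects multiply, up to a tolerance that tends to zero. For every such graph and for bounds of any size, the smallest attainable worst-case bias on the log scale is then a sum of maximum flows. Minimum cuts give an explicit formula that attains this value and includes back-door and front-door adjustment as special cases. Maximum flows give pairs of models that no data can distinguish. If interactions are unrestricted, the same sum remains a lower bound, and it is correct to within $L^3$ when the total $L$ of the log bounds is at most 1.

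*Some key words:* Bound; Causal inference; Confounding; Directed acyclic graph; Front-door formula; Network flow; Partial identification.

## 1. INTRODUCTION

VanderWeele & Tan (2012) attached ratio bounds to individual edges of a causal graph. They showed that a bound on the edge from an unmeasured confounder to the outcome limits the error of covariate adjustment, and the bounding factors of Lee (2011) and Ding & VanderWeele (2016) concern that same adjustment. A graph usually permits other analyses, whose errors depend on other edges. The underlying question is how much uncertainty the bounds leave when the best analysis is used. Identification theory (Tian & Pearl, 2002; Huang & Valtorta, 2006; Shpitser & Pearl, 2006) says when none is left, but treats each edge as either absent or unrestricted.

In this paper we show that the answer is a network flow. We take a single treatment, positive distributions on finite sets, and independent unmeasured variables that each confound a different pair of measured variables. The answer is exact for bounds of any size in the limit of no multiplicative interaction amongst the confounders. For weak confounding it is exact to leading order whatever the interactions. We also give the formula that attains it.

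## 2. CAUSAL GRAPHS WITH UNMEASURED VARIABLES AND BOUNDED EDGES

Consider a causal directed acyclic graph (Pearl, 1995) with $n$ measured nodes, listed so that parents precede children. We write $V<W$ if $V$ precedes $W$, and $\mathrm{pa}_V$ for the measured parents of $V$. A configuration $x$ assigns a value $x_V$ to each measured node, and $x_{<V}$ denotes its values before $V$. The treatment is $A$ and the outcome is $Y$. We assume that all other measured nodes are ancestors of $Y$. Any further nodes could be ignored in our upper bounds and made constant in our lower bounds.

The unmeasured nodes have no parents and are mutually independent, and every variable takes finitely many values. A model specifies a distribution for each unmeasured node and, for each measured node, strictly positive probabilities $p_V(x,u)$ that $V=x_V$ given its measured and unmeasured parents. With $E$ denoting expectation over the unmeasured nodes, put

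$$
P(x)=E\prod_V p_V,\qquad Q(x)=E\prod_{V\ne A}p_V .
$$

The observed distribution is $P$, and the quantity of interest is the counterfactual probability

$$
q=\mathrm{pr}(Y_a=y)=\sum_{x:\,x_A=a,\;x_Y=y}Q(x).
$$

**DEFINITION 1.** *An edge from an unmeasured node $U$ to $V$ is bounded by $\Lambda_{UV}\in[1,\infty]$ if $p_V(x,u)\le\Lambda_{UV}\,p_V(x,u')$ for all $x$ and all $u,u'$ that differ only at $U$.*

VanderWeele & Tan (2012) bounded ratios of survivor probabilities. We bound the ratio at each value, as did Schulman & Srivastava (2016), because we shall condition on intermediate variables. An infinite bound imposes no restriction, and edges between measured nodes are unrestricted. All models below are understood to obey the stated bounds.

**DEFINITION 2.** *A graph is pairwise if each unmeasured node has at most two children and no two measured nodes share more than one unmeasured parent.*

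Pairwise graphs are those usually drawn with bidirected edges.

**DEFINITION 3.** *Let $\theta_V=E(p_V)$ and $f_{UV}=E(p_V\mid U)/\theta_V$. The interaction of a model is*

$$
\sum_V\max\Bigl|\log\frac{p_V}{\theta_V\prod_U f_{UV}}\Bigr| .
$$

*The product is over the unmeasured parents of $V$. The maximum is over the values of $V$ and all its parents, except that for $V=Y$ only the value $y$ is used.*

A node with at most one unmeasured parent contributes nothing to this sum. Nor does the outcome, if the risk of $Y=y$ is multiplicative in its unmeasured causes. A binary node with a multiplicative risk contributes an amount that tends to zero with its largest risk. Interactions with measured variables are not restricted.

**DEFINITION 4.** *For $0\le\iota\le\infty$, the irreducible bias $\beta(\iota)$ is the supremum of $\frac12\log(q'/q)$ over all finite sets of values, all $a$ and $y$, and all pairs of models that have the same observed distribution and interaction at most $\iota$. Here $q$ and $q'$ are the counterfactual probabilities in the two models.*

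No function of $P$ can approximate $\log q$ with worst-case error below $\beta(\iota)$, since it takes the same value in both models of such a pair.

## 3. CUTS, FLOWS AND THE IRREDUCIBLE BIAS

For $s,t\ge1$ let

$$
b(s,t)=2\log\frac{1+(st)^{1/2}}{s^{1/2}+t^{1/2}},
$$

extended by limits, so that $b(\infty,t)=\log t$. This is the logarithm of the bounding factor of Lee (2011) for one confounder. The corresponding inequality goes back to Birkhoff (1957).

**DEFINITION 5.** *On a pairwise graph, let $A\le V<W$. The capacity $c_W(V)$ is zero if $V$ and $W$ share no unmeasured parent. If they share $U$, then*

$$
c_W(V)=\begin{cases}
b(\Lambda_{UA},\Lambda_{UW}), & V=A,\\
b(\Lambda_{UV}^2,\Lambda_{UW}), & V\ne A,\ V\in\mathrm{pa}_W,\\
\frac12\, b(\Lambda_{UV}^2,\Lambda_{UW}), & \text{otherwise.}
\end{cases}
$$

A cut for $W$ is a subset of $\{V:A\le V<W\}$ that meets every directed path from $A$ to $W$. Its capacity is the sum of the capacities of its nodes. A flow to $W$ assigns weights $\phi_\pi\ge0$ to these paths so that the total weight through each $V<W$ is at most $c_W(V)$. By the max-flow min-cut theorem for node capacities (Ford & Fulkerson, 1962), the supremum of the total weight of a flow equals the smallest capacity of a cut. Call this number $F_W$, and put

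$$
\Phi=\sum_{W>A}F_W .
$$

Thus $\Phi$ is found by solving fewer than $n$ maximum flow problems.

We next turn cuts into a formula for $q$; the construction applies on any graph. Fix $x$, a node $W>A$ and a cut $C$ for $W$. If $A\in C$, set $D_W(x)=1$. Otherwise let $S$ consist of $A$ and the nodes before $W$ that can be reached from $A$ by a directed path avoiding $C$. No member of $S$ is a parent of $W$.

Consider pairs of configurations $z,z'$ such that $z_A=x_A$, $z_V=z'_V$ for $V\in C\setminus\mathrm{pa}_W$, and $z_V=z'_V=x_V$ for every other $V$ outside $S$. The free values are $z_V$ for $V\in S\setminus\{A\}$, $z'_V$ for $V\in S$, and one shared value for each $V\in C\setminus\mathrm{pa}_W$. Start from

$$
R(z,z')=\frac{P(x_W\mid z_{<W})}{P(x_W\mid z'_{<W})}
$$

and average out the free values from the last node to the first, taking $z'_V$ before $z_V$. A value $z_V$ is removed by the arithmetic mean with weights $P(z_V\mid z_{<V})$. A value $z'_V$ is removed by the harmonic mean with weights $P(z'_V\mid z'_{<V})$. Let $D^{(1)}$ be the result when every shared value is treated as $z_V$, and $D^{(2)}$ the result when every shared value is treated as $z'_V$. Set $D_W(x)=\{D^{(1)}D^{(2)}\}^{1/2}$.

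Given one cut for each $W>A$, the *cut formula* is

$$
\psi=\sum_{x:\,x_A=a,\;x_Y=y}\frac{P(x)}{P(a\mid x_{<A})\prod_{W>A}D_W(x)}. \tag{1}
$$

If every cut is $\{A\}$, then (1) is ordinary adjustment for the variables preceding treatment. In general, $z$ and $z'$ agree on the parents of $W$, so $R$ differs from 1 only because of confounding. The means are designed to isolate the part due to the treatment, with contamination only from the cut. The next proposition makes this precise. All proofs are in the Appendix.

**PROPOSITION 1.** *Fix $x$, $W>A$ and a cut $C$ not containing $A$, and consider configurations $z$ that agree with $x$ at $W$ and $\mathrm{pa}_W$. Suppose that a constant $\theta>0$ and positive functions $m_V(z)$ $(V<W)$, each depending only on the values of $V$ and $\mathrm{pa}_V$, satisfy:*

(a) $\bigl|\log P(x_W\mid z_{<W})-\log\{\theta\prod_{V<W}m_V(z)\}\bigr|\le\rho$;

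(b) $\bigl|\log\sum_{z_V}P(z_V\mid z_{<V})\,m_V(z)\bigr|\le\rho_V$ *for $V\notin\mathrm{pa}_W$; and*

(c) $\max\log m_V-\min\log m_V\le\kappa_V$.

*Then*

$$
\Bigl|\log\frac{D_W(x)}{m_A(x)}\Bigr|\le\sum_{V\in C\cap\mathrm{pa}_W}\kappa_V+\frac12\sum_{V\in C\setminus\mathrm{pa}_W}\kappa_V+2\rho+2\sum_{V<W,\;V\notin\mathrm{pa}_W}\rho_V .
$$

The first theorem says that each choice of cuts gives a bounding factor. The second says that flows prevent any method from doing better than the minimum cuts.

**THEOREM 1.** *On a pairwise graph, choose cuts whose capacities sum to $c$. Every model with interaction at most $\iota$ satisfies*

$$
|\log(\psi/q)|\le c+4n^2\iota .
$$

**THEOREM 2.** *On a pairwise graph, let $\phi<\Phi$ and $\iota>0$. There are finite sets of values and two models, each with interaction at most $\iota$, that have the same observed distribution and satisfy $q'/q>e^{2\phi}$. If every unmeasured node is a parent of $Y$, the models can be chosen to have zero interaction and binary $A$ and $Y$.*

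**COROLLARY 1.** *On every pairwise graph, for bounds of any size and every $\iota>0$,*

$$
\Phi\le\beta(\iota)\le\Phi+4n^2\iota .
$$

*Hence $\lim_{\iota\downarrow0}\beta(\iota)=\Phi$, and the cut formula with minimum cuts attains this limit. If every unmeasured node is a parent of $Y$, then also $\beta(0)=\Phi$.*

The paths that carry irreducible bias are therefore directed paths from the treatment to some $W$ on which every earlier node is confounded with $W$. Along such a path, confounding of the treatment can be disguised as confounding of its descendants, and finally as a causal effect on $W$.

*Example 1.* Let the measured edges be $A\to M\to Y$. Let $U_1$ be a parent of $A$ and $Y$, let $U_2$ be a parent of $M$ and $Y$, and suppose that the risk of $Y=y$ is multiplicative in $U_1$ and $U_2$. The cut $\{A\}$ for $M$ has zero capacity. For $Y$, the cut $\{A\}$ gives $\psi=P(y\mid a)$, while the cut $\{M\}$ gives

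$$
\psi=\sum_m P(m\mid a)\sum_{a'}P(a')P(y\mid a',m),
$$

the front-door formula of Pearl (1995). By Corollary 1,

$$
\beta(0)=\min\{b(\Lambda_{U_1A},\Lambda_{U_1Y}),\ b(\Lambda_{U_2M}^2,\Lambda_{U_2Y})\}.
$$

This tells us which of the two biased formulae to use. No other function of the observed distribution has a smaller worst-case error.

Glynn & Kashin (2018) compared the biases of these two formulae. For general graphs, the closest earlier work is that of Schulman & Srivastava (2016), who delete bounded edges until the effect is identified. The resulting error is controlled through a condition number, which they show can grow as $\exp(n^{0.49})$. Akbari et al. (2023) show that finding the cheapest such deletion is NP-hard, and use minimum cuts as a heuristic for it. Our cuts are chosen separately for each $W$, and are optimal amongst all functions of $P$ under the conditions of Corollary 1. Another approach computes bounds numerically for a given graph and distribution, under various measures of confounding (Zeitler & Silva, 2022; Jiang et al., 2023; Duarte et al., 2024; Duarte, 2026). Corollary 1 instead gives the exact worst case from the graph and its bounds alone.

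## 4. BOUNDS IN THE PRESENCE OF ARBITRARY INTERACTION

Some condition on interaction is needed for exactness. Take $A\to M_1\to M_2\to Y$, with unrestricted confounding of $(A,Y)$ and of $(M_1,Y)$. The node $M_2$ has zero capacity, so $\Phi=0$. Yet the effect is not nonparametrically identified, by the criterion of Shpitser & Pearl (2006). We now show that the contribution of interaction is at most of third order in the log bounds.

Unmeasured nodes may now have any number of children. In particular, there may be a single unmeasured vector of arbitrary distribution that affects every node. Let $\lambda_{UV}=\log\Lambda_{UV}$, with $\lambda_{UV}=0$ for an absent edge, and put

$$
\lambda_V=\sum_U\lambda_{UV},\qquad L=\sum_V\lambda_V,\qquad \gamma_{VW}=\frac14\sum_U\lambda_{UV}\lambda_{UW}.
$$

The quadratic capacity of $V$ for $W$ is $2\gamma_{VW}$ if $V$ is a parent of $W$ other than $A$, and $\gamma_{VW}$ otherwise. Let $\Gamma$ be defined as $\Phi$ was, but with these capacities.

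**THEOREM 3.** *Suppose that $L\le1$, and choose cuts whose quadratic capacities sum to $\gamma$. Every model, whatever its interaction, satisfies*

$$
|\log(\psi/q)|\le\gamma+\tfrac{13}{16}L^3 .
$$

**COROLLARY 2.** *Suppose that $L\le1$.*

(i) *On a pairwise graph, $\Phi\le\beta(\infty)\le\Phi+L^3$, and the cut formula with minimum cuts has error at most $\Phi+L^3$.*

(ii) *If no unmeasured node has more than $k\ge2$ children and no two measured nodes share more than one unmeasured parent, then*

$$
\frac{1-L/2}{(k-1)^2}\,\Gamma\le\beta(\infty)\le\Gamma+L^3 .
$$

The constants in the remainders depend neither on the graph nor on the numbers of values. If finite log bounds on a pairwise graph are all multiplied by $\tau$, then $\Phi$ is either zero or of exact order $\tau^2$ as $\tau\to0$. In the second case $\beta(\infty)/\Phi\to1$, with no assumption about interaction.

## 5. APPLICATION AND FURTHER DISCUSSION

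*Example 2.* Consider a hypothetical study of home insulation, $A$, and hospital admission, $Y$. Insulation affects indoor damp, $M_1$, which affects airway inflammation, $M_2$. It also affects indoor temperature, $M_3$. The measured edges are

$$
A\to M_1\to M_2\to Y,\qquad A\to M_3\to Y .
$$

Each of $A$, $M_1$, $M_2$ and $M_3$ shares its own unmeasured cause with $Y$. These four causes are independent and act multiplicatively on the risk of admission, with risk ratios at most $3$, $1.44$, $3$ and $1.1$. Their effects on the treatment and the mediators are left unbounded.

Theorem 2 of VanderWeele & Tan (2012), applied to the confounder of $A$ and $Y$, places $q$ within a factor of 3 of the crude risk. The capacities for $Y$ are $\log3$, $\log1.2$, $\log3$ and $\log1.1$. The minimum cut is $\{M_1,M_3\}$, so the cut formula is within a factor of $1.32$ of $q$. By Theorem 2 above, no smaller factor is valid for any formula.

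Suppose that (1) gives risks of $0.05$ with insulation and $0.10$ without. The causal risk ratio then lies between $0.28$ and $0.88$, so a benefit is established although every variable is confounded with the outcome. The same two risks with the factor 3 would allow a ratio as large as $4.5$.

The halving of capacity in Definition 5 matters for study design. On the chain $A\to M_1\to M_2\to Y$, suppose that each of the first three nodes shares its own unmeasured cause with $Y$. Suppose also that these causes act multiplicatively on the risk, and that only their edges into $Y$ are bounded, all by $\Lambda$. The optimal factor is then $\Lambda^{1/2}$. Measuring the mechanism halves the worst-case log bias, even though each of its steps may be as confounded as the treatment.

The irreducible bias is a worst case over observed distributions, and the identified set for particular data may be narrower. The extremal models use rare values, and they use a treatment with more than two levels when several of the $F_W$ are positive. We have not determined the exact value for time-varying treatments, for confounders with more than two children, or for strong confounders with unrestricted interaction.

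## APPENDIX

We write $[\delta]$ for a quantity of absolute value at most $\delta$. If a random variable $X$ lies in an interval of length $\alpha$, then $\mathrm{var}(X)\le\alpha^2/4$ and, by Jensen's inequality and the lemma of Hoeffding (1963),

$$
0\le\log E(e^X)-E(X)\le\alpha^2/8. \tag{A1}
$$

The first part of Lemma A1 is known (Birkhoff, 1957; Lee, 2011), and is proved for completeness.

**LEMMA A1.** *If $f,g>0$ are functions on a finite probability space with $\max f/\min f\le s$ and $\max g/\min g\le t$, then $|\log[E(fg)/\{E(f)E(g)\}]|\le b(s,t)$. Moreover, for finite $\lambda,\lambda'\ge0$,*

$$
\frac{\lambda\lambda'}4\Bigl(1-\frac{\lambda+\lambda'}4\Bigr)\le b(e^\lambda,e^{\lambda'})\le\frac{\lambda\lambda'}4. \tag{A2}
$$

*Proof.* Since $b$ is nondecreasing in each argument, we may take $s$ and $t$ finite. Scale so that $1\le f\le s$ and $1\le g\le t$. The ratio is a quotient of linear functions of $f$, and likewise of $g$, so it is maximized by some $f\in\{1,s\}$ and $g\in\{1,t\}$. By symmetry suppose that $p=\mathrm{pr}(f=s)\le p'=\mathrm{pr}(g=t)$. The ratio is then at most

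$$
\frac{1+(t-1)p'+t(s-1)p}{\{1+(s-1)p\}\{1+(t-1)p'\}},
$$

which is nondecreasing in $p$. At $p=p'=r/(1+r)$ its logarithm is

$$
\mu(r,s,t)=\log\frac{(1+r)(1+rst)}{(1+rs)(1+rt)}=\log\Bigl\{1+\frac{(s-1)(t-1)}{r^{-1}+s+t+rst}\Bigr\}.
$$

The maximum is $b(s,t)$, at $r=(st)^{-1/2}$. For the lower bound, apply the upper bound to $f$ and $1/g$ under the distribution tilted by $g$.

Finally,

$$
b(e^\lambda,e^{\lambda'})=\frac14\int_0^\lambda\!\!\int_0^{\lambda'}\mathrm{sech}^2\Bigl(\frac{v+w}2-\frac{\lambda+\lambda'}4\Bigr)\,dw\,dv,
$$

and $1-|v|\le\mathrm{sech}^2v\le1$ gives (A2). □

**LEMMA A2.** *If $X$ and $X'$ lie in intervals of lengths $\alpha$ and $\alpha'$, then*

$$
\bigl|\log E(e^{X+X'})-\log E(e^X)-\log E(e^{X'})-\mathrm{cov}(X,X')\bigr|\le\alpha\alpha'(\alpha+\alpha')/8 .
$$

*Proof.* The first three terms equal $\int_0^1\int_0^1\mathrm{cov}_{s,t}(X,X')\,ds\,dt$, where the covariance is taken under the distribution tilted by $e^{sX+tX'}$. The derivative of $\mathrm{cov}_{\tau s,\tau t}(X,X')$ in $\tau$ is the tilted expectation of the product of the centred variables $X$, $X'$ and $sX+tX'$. By the Cauchy–Schwarz inequality, its absolute value is at most $(s\alpha+t\alpha')\alpha\alpha'/4$. Integrate over $\tau$, $s$ and $t$ in $[0,1]$. □

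*Proof of Proposition 1.* A node before $W$ that is outside $S\cup C$ has no parent in $S$, so $m_V(z)=m_V(z')$ for such a node. Also $m_A(z)=m_A(x)$. Write $C^\circ=C\setminus\mathrm{pa}_W$ and $\delta=2\rho+\sum_{V\in C\cap\mathrm{pa}_W}\kappa_V$. Conditions (a) and (c) give

$$
R=m_A(x)\,e^{[\delta]}\;\frac{\prod_{V\in S\setminus\{A\}}m_V(z)}{\prod_{V\in S}m_V(z')}\;\prod_{V\in C^\circ}\frac{m_V(z)}{m_V(z')}. \tag{A3}
$$

Let $l=\prod_{V\in C^\circ}\min m_V$ and $h=\prod_{V\in C^\circ}\max m_V$. Arithmetic and harmonic means preserve inequalities and commute with positive factors that do not involve the averaged value.

For $D^{(1)}$, bound $\prod_{V\in C^\circ}m_V(z')$ in (A3) between $l$ and $h$. One factor then remains for each free value. Since values are removed in reverse order, when a value is removed its own factor is the only remaining one that depends on it. That factor is in the numerator when the mean is arithmetic and in the denominator when the mean is harmonic. In both cases (b) replaces it by $e^{[\rho_V]}$, which we bound by constants before continuing. Each node is treated at most twice. With $\delta'=\delta+2\sum\rho_V$, it follows that

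$$
e^{-\delta'}/h\le D^{(1)}/m_A(x)\le e^{\delta'}/l .
$$

For $D^{(2)}$, bound $\prod_{V\in C^\circ}m_V(z)$ instead. The same argument gives

$$
e^{-\delta'}l\le D^{(2)}/m_A(x)\le e^{\delta'}h .
$$

Multiply these inequalities, take square roots, and use $\log(h/l)\le\sum_{V\in C^\circ}\kappa_V$. □

*Proof of Theorem 1.* All configurations in this proof have value $y$ at $Y$. Each $f_{UV}$ has mean 1. Averaging Definition 1 over the other unmeasured nodes shows that $f_{UV}$ varies with $U$ by a factor of at most $\Lambda_{UV}$. For $V<W$, put $m_{VW}=E(f_{UV}f_{UW})$ if the two nodes share a parent $U$, and $m_{VW}=1$ otherwise. Since the unmeasured nodes are independent and the graph is pairwise, every set $B$ of measured nodes satisfies

$$
E\prod_{V\in B}p_V=e^{[\iota]}\prod_{V\in B}\theta_V\prod_{V,W\in B,\;V<W}m_{VW}. \tag{A4}
$$

Applying (A4) to initial segments of the ordering, and to the set of all nodes but $A$, gives

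$$
P(z_W\mid z_{<W})=e^{[2\iota]}\,\theta_W\prod_{V<W}m_{VW}(z),\qquad
\frac{P(x)}{P(x_A\mid x_{<A})}=e^{[4\iota]}\,Q(x)\prod_{W>A}m_{AW}(x). \tag{A5}
$$

Fix $x$ and $W>A$. We verify the conditions of Proposition 1 with $m_V=m_{VW}$. On the configurations considered there, $\theta_W$ and $f_{UW}$ do not depend on $z$. Thus (a) holds with $\rho=2\iota$. Conditions (b) and (c) hold with zero error unless $V$ and $W$ share a parent $U$, so suppose that they do.

No node before $V$ is a child of $U$. The calculation in (A4), made conditionally on $U$, therefore gives

$$
\mathrm{pr}(z_{\le V}\mid U)=e^{[2\iota]}P(z_{\le V})f_{UV}.
$$

Summing over $z_V$ and using $\mathrm{pr}(z_{<V}\mid U)=P(z_{<V})$, we obtain $\sum_{z_V}P(z_V\mid z_{<V})f_{UV}=e^{[2\iota]}$. For $V\notin\mathrm{pa}_W$, multiply by $f_{UW}$ and take expectations. This gives (b) with $\rho_V=2\iota$.

For two configurations $z$ and $z'$, the function $f_{UV}(z)/f_{UV}(z')$ varies with $U$ by a factor of at most $\Lambda_{UV}^2$. Apply Lemma A1 to this function and $f_{UW}$, under the distribution of $U$ tilted by $f_{UV}(z')$. The ratio in the lemma is $m_{VW}(z)/m_{VW}(z')$, so (c) holds with $\kappa_V=b(\Lambda_{UV}^2,\Lambda_{UW})$.

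If the cut for $W$ omits $A$, Proposition 1 now bounds $|\log\{D_W(x)/m_{AW}(x)\}|$ by the capacity of the cut plus $4n\iota$. If the cut contains $A$, the same bound holds, because $D_W=1$ and $|\log m_{AW}|\le c_W(A)$ by Lemma A1. By (A5), the logarithm of each term of (1) is within $c+4n(n-1)\iota+4\iota\le c+4n^2\iota$ of $\log Q(x)$. Summing over $x$ completes the proof. □

*Proof of Theorem 2.* The case $\Phi=0$ is trivial. Replacing infinite bounds by sufficiently large finite ones preserves $\phi<\Phi$, so assume that all bounds are finite. We first construct two models for a single $W$ with $F_W>0$. Primes refer to the second model.

*Step 1: one confounder.* Let $U$ be a binary parent of $V$ and $W$ with odds $r$, and write $s=\Lambda_{UV}$ and $t=\Lambda_{UW}$. Put $f(u)=t^u/E(t^U)$ and $g(u)=\sigma^u/E(\sigma^U)$, where $1/s\le\sigma\le s$. Then $\log E(fg)=\mu(r,\sigma,t)$. Direct substitution gives

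$$
\mu(t^{-1/2},s,t)-\mu(t^{-1/2},1/s,t)=b(s^2,t), \tag{A6}
$$

$$
\mu\{(st)^{-1/2},s,t\}=b(s,t),\qquad \mu\{(s/t)^{1/2},1/s,t\}=-b(s,t). \tag{A7}
$$

By (A6) and continuity, with $r=t^{-1/2}$ in both models, we can choose $g$ and $g'$ to make $\log\{E(fg)/E'(f'g')\}$ any number of absolute value at most $b(s^2,t)$. By (A7), if the odds may also be chosen separately in each model, we can make it any number of absolute value at most $2b(s,t)$.

*Step 2: two sets of auxiliary probabilities.* Take a maximum flow to $W$ and retain the paths of positive weight. By shortening paths, we may assume that only the penultimate node of each is a parent of $W$.

Suppose first that $A\notin\mathrm{pa}_W$. Call the penultimate nodes gates, and the other interior nodes relays. Let $A$ and the gates be binary. Give each relay one binary coordinate for each path through it, and regard $A$ as its own coordinate on every path. Define conditional probabilities $K'_V$ as follows. The node $A$ and each gate equal 1 with probability $\eta$. Each coordinate of a relay independently copies the preceding coordinate on its path, with error probability $\eta$.

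For each path $\pi$, define functions on $\{0,1\}$ backwards from the node before its gate. At that node put $h_{\pi V}(j)=\exp\{\phi_\pi(2j-1)\}$. At an earlier node $V$ with successor $V^+$, put

$$
h_{\pi V}(j)=(1-\eta)h_{\pi V^+}(j)+\eta\,h_{\pi V^+}(1-j).
$$

All these functions take values in $[e^{-\phi_\pi},e^{\phi_\pi}]$. Let $h_A=\prod_\pi h_{\pi A}$ and $\bar h=\eta h_A(1)+(1-\eta)h_A(0)$. In the manner of a Doob transform, define $K_V=K'_Ve^{\xi_V}$, where

$$
e^{\xi_A}=\frac{h_A}{\bar h},\qquad
e^{\xi_V}=\prod_{\pi\ni V}\frac{h_{\pi V}}{h_{\pi V^-}}\ \text{ at a relay},\qquad
e^{\xi_V}=\prod_{\pi\ni V}\frac1{h_{\pi V^-}}\ \text{ at a gate equal to 1}.
$$

Here $V^-$ precedes $V$ on $\pi$, and each function is evaluated at the corresponding coordinate. At a gate, the remaining probability is assigned to 0. At a relay, the recursion ensures that $K_V$ sums to 1.

If $A\in\mathrm{pa}_W$, the only path is the edge $A\to W$, and there are no gates or relays. In that case put $h_A(j)=\exp\{F_W(2j-1)\}$ and define $K'_A$, $\bar h$ and $K_A$ as before.

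Let $G$ be the event that all gates equal 1. On $G$, the product $T=\prod_VK_V/K'_V$ telescopes to $1/\bar h$ in the first case and equals $h_A/\bar h$ in the second. In both cases it is a function of $\mathrm{pa}_W$.

*Step 3: the two models.* Call a value rare if it is the value 1 of $A$ or of a gate, or a value of a relay other than the exact copy. At rare values, the capacity constraints give

$$
|\xi_V|\le b(\Lambda_{UV}^2,\Lambda_{UW})\quad(V\ne A),\qquad |\xi_A|\le2b(\Lambda_{UA},\Lambda_{UW}),
$$

where $U$ is the parent that the node shares with $W$. By Step 1, we can fix the distribution of each such $U$ in each model, with associated functions $f_V$ and $f'_V$, and then choose $g$ and $g'$ for each rare value and parent configuration so that

$$
E(f_Vg)/E'(f'_Vg')=e^{\xi_V}.
$$

The freedom to choose the odds is needed only at $A$, where there is just one such equation.

At rare values put $P_V=K_V/E(f_Vg)=K'_V/E'(f'_Vg')$, $p_V=P_Vg$ and $p'_V=P_Vg'$. In each of these three distributions, give the remaining probability to the one value that is not rare. Rare values have probability $O(\eta)$ uniformly, and the bounds involved exceed 1 because the capacities are positive. For small $\eta$, therefore, $p_V$ and $p'_V$ are positive and obey the bounds. Moreover,

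$$
E(p_V)=E'(p'_V)=P_V,\qquad E(p_Vf_V)=K_V,\qquad E'(p'_Vf'_V)=K'_V. \tag{A8}
$$

These identities hold at rare values by construction, and at the remaining value by subtraction.

Let $W$ be binary. On $G$, let its probability of being 1 be $\zeta\prod_Vf_V$ in the first model and $\zeta T\prod_Vf'_V$ in the second. Off $G$, let it be $\zeta'$ in both. For small $\zeta$ the bounds hold. The interaction at $W$ is zero at the value 1 and $O(\zeta)$ at the value 0.

By (A8), the nodes before $W$ have joint distribution $\prod_V P_V$ in both models. On $G$, the joint probability of their values and $W=1$ is $\zeta\prod_VK_V=\zeta T\prod_VK'_V$ in both. Off $G$ it is $\zeta'\prod_VP_V$ in both. The observed distributions thus agree exactly.

Setting $A=1$ by intervention replaces the factor $E(p_Af_A)=K_A(1)$ by $E(f_A)=1$. The counterfactual probabilities of $G\cap\{W=1\}$ in the two models are therefore

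$$
P(A=1,G,W=1)/K_A(1),\qquad P(A=1,G,W=1)/K'_A(1).
$$

The ratio of the second to the first is $h_A(1)/\bar h$, which tends to $e^{2F_W}$ as $\eta\to0$.

If $W\ne Y$, copy $W$ along a directed path to $Y$, with error probability $\zeta'$ at each step. Make all unused nodes constant. Choosing first $\eta$, then $\zeta$ and then $\zeta'$ sufficiently small, we obtain models with $q'/q$ arbitrarily close to $e^{2F_W}$ for $a=y=1$. Their interaction is arbitrarily small, and is zero if $W=Y$.

*Step 4: combining the flows.* Carry out this construction independently for each $W$ with $F_W>0$, and let each node be the vector of its values in the separate constructions. An unmeasured node is used only in the construction for its later child. Hence the bounds still hold, and the interaction is at most the sum of the separate interactions. The observed distributions are products and so agree. With $a$ and $y$ the vectors of ones, the counterfactual probabilities multiply, and $q'/q$ is arbitrarily close to $e^{2\Phi}$.

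If every unmeasured node is a parent of $Y$, only $F_Y$ can be positive. A single construction then suffices, which proves the last assertion. □

Corollary 1 follows from Theorems 1 and 2, since $\psi$ depends on the model only through $P$.

*Proof of Theorem 3.* For a fixed configuration, $\log p_V$ lies in an interval of length $\lambda_V$ as the unmeasured nodes vary. Put $H_{VW}=\mathrm{cov}(\log p_V,\log p_W)$. Reveal the independent unmeasured nodes one at a time. Given those already revealed, the martingale increment of $\log p_V$ at $U$ lies in an interval of length $\lambda_{UV}$. Orthogonality of increments and the Cauchy–Schwarz inequality give

$$
|H_{VW}|\le\gamma_{VW}\le\lambda_V\lambda_W/4 .
$$

By Lemma A2, for any set $B$ of nodes before $W$,

$$
\log\frac{E(p_W\prod_{V\in B}p_V)}{E(\prod_{V\in B}p_V)}=\log\theta_W+\sum_{V\in B}H_{VW}+[\lambda_WL^2/8]. \tag{A9}
$$

Fix $x$ and $W>A$, and take $m_V=\exp(H_{VW})$ in Proposition 1. Condition (a) holds with $\rho=\lambda_WL^2/8$, and (c) holds with $\kappa_V=2\gamma_{VW}$.

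For (b), let $V\notin\mathrm{pa}_W$ and $w(v)=P(v\mid z_{<V})$. This is an average of the probabilities $p_V(v,u)$ over $u$, so $|\log\{p_V(v,u)/w(v)\}|\le\lambda_V$. Applying (A1) under $w$ shows that

$$
d(u)=\sum_vw(v)\log\{w(v)/p_V(v,u)\}
$$

lies in $[0,\lambda_V^2/2]$. Hence

$$
\Bigl|\sum_vw(v)H_{VW}\Bigr|=|\mathrm{cov}(d,\log p_W)|\le\lambda_V^2\lambda_W/8 .
$$

By (A1) again, $\log\sum_vw(v)m_V$ differs from $\sum_vw(v)H_{VW}$ by at most $\gamma_{VW}^2/2\le\lambda_V^2\lambda_W/32$, where we have used $\lambda_W\le1$. Thus (b) holds with $\rho_V=5\lambda_V^2\lambda_W/32$.

Since $\sum_V\lambda_V^2\le L^2$, Proposition 1 bounds $|\log D_W(x)-H_{AW}(x)|$ by the quadratic capacity of the cut plus $9\lambda_WL^2/16$. The bound also holds if the cut contains $A$, because $|H_{AW}|\le\gamma_{AW}$.

Finally, apply (A9) with $B=\{V:V<W\}$ and with $A$ removed from this set. Subtracting and summing over $W>A$ gives

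$$
\log\frac{P(x)}{P(x_A\mid x_{<A})}=\log Q(x)+\sum_{W>A}H_{AW}(x)+[L^3/4].
$$

The logarithm of each term of (1) is therefore within $\gamma+13L^3/16$ of $\log Q(x)$. Summing over $x$ gives the result. □

*Proof of Corollary 2.* On a pairwise graph, (A2) shows that each capacity lies between $1-L/2$ times the quadratic capacity and the quadratic capacity itself. In particular,

$$
\Phi\le\sum_{W>A}\gamma_{AW}\le\lambda_A(L-\lambda_A)/4\le L^2/16 .
$$

The minimum cuts have total quadratic capacity at most $\Phi/(1-L/2)\le(1+L)\Phi\le\Phi+L^3/16$. Theorems 2 and 3 now give (i).

The upper bound in (ii) follows from Theorem 3. For the lower bound, replace each unmeasured $U$ by independent variables, one for each pair of its children, with log bounds $\lambda_{UV}/(k-1)$. The new graph is pairwise, and its total log bound is at most $L$. Its sum of maximum flows is therefore at least $(1-L/2)\Gamma/(k-1)^2$. On taking $U$ to be the vector of its replacements, every model on the new graph becomes a model obeying the original bounds. Theorem 2 completes the proof. □
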